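# The Price of a Hard Constraint: Reachable Sets and Vanishing Control Energy in Flow Matching Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal-control methods for constrained sampling perturb a pretrained flow and penalize the energy of the perturbation, on the premise that low energy keeps the sample near the data. We study this premise for the exact, nonlinear flow matching drift. For every compactly supported data distribution, we show that a controller can imitate any reweighting of the denoising posterior at the price of its relative entropy, with the constant that log-concave data would give. Under a mild mass condition, the reachable outputs are then exactly the critical points of the distance to the data, which decides when a hard constraint is feasible. In high dimension the penalty can disappear altogether. For sequences of $n$-valued, nearly orthogonal, high-entropy tokens, every data point and every midpoint of two data points is reachable with energy per token tending to zero. For a uniform one-hot token, a prescribed output costs $\Theta(1/\sqrt{\log n})$, whereas exact conditioning costs $\Omega(\sqrt{\log n})$. Finally, adding one divergence term to the running cost confines the output to the data and bounds its rarity at all scales, with universal constants.

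## 1 Introduction

A flow matching model (Lipman et al., 2023; Liu et al., 2023) can be made to satisfy a hard constraint without retraining, by adding a control to its drift during sampling. ConicFlow (Khalafi et al., 2026), like several related methods, chooses this control from the problem

$$
\min_u\ \int_0^1\frac{\|u_t\|^2}{2\lambda}\,dt-r(x_1)\quad\text{s.t.}\quad \dot x_t=b_t(x_t)+u_t,\quad x_0\text{ given},\quad h(x_1)\le0. \tag{P-C}
$$

Here $r$ is a reward and $h$ encodes the constraints. The energy term is the only part of (P-C) that ties the output to the data.

Existing theory mostly compares an algorithm with the optimum of (P-C), assuming feasibility and an affine or Lipschitz drift (see Appendix A). This leaves basic questions about the optimum itself. Which constraints can be met? How much energy does a rare constraint require? Does low energy imply a plausible sample? Affine dynamics describe Gaussian data, and we find that the answers for multimodal data are qualitatively different.

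The difference comes from *stalling*. A controller can balance many nearly tied candidates, so that the sampler commits to none of them. The signal-to-noise ratio keeps growing in the meantime, and a slow, cheap push can then select an arbitrary outcome. We make four contributions.

(i) **An energy–entropy formula.** For all compactly supported data, reweighting the posterior can be converted into an additive control, with no dependence on dimension or Lipschitz constants (Theorem 1).

(ii) **The exact reachable set.** We characterize the feasible instances of (P-C) by the geometry of the support (Theorem 2).

(iii) **Vanishing energy, with the sharp rate.** On nearly orthogonal token data, the penalty asymptotically excludes neither rare data points nor blends that lie far from the data (Theorems 3 and 4).

(iv) **A cost that certifies the output.** Energy plus accumulated posterior variance controls the Fernique–Talagrand integral of the endpoint (Theorem 5).

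All results concern the exact drift, so none of these effects comes from training error.

**Preliminaries on flow matching.** Let $\mu$ be a probability measure on $\mathbb R^d$ with compact support $S$ of diameter $D>0$. Let $X\sim\mu$ and $G\sim\mathcal N(0,I)$ be independent. The drift is $b_t(x)=\mathbb E[X-G\mid(1-t)G+tX=x]$, and its flow carries $\mathcal N(0,I)$ to the law of $(1-t)G+tX$ for each $t<1$. We write $\bar\pi$ for the mean of a measure $\pi$ and $B(y,\delta)$ for a closed ball. Constants $c,C>0$ are universal unless stated otherwise.

## 2 Problem Formulation

**Problem statement.** A control $u\in L^2([0,1];\mathbb R^d)$ determines a unique trajectory on $[0,1)$. We say that it *reaches* $y$ if $x_t\to y$ as $t\uparrow1$, and (P-C) ranges over the controls that reach some point. Define

$$
\mathcal E(u)=\int_0^1\|u_t\|^2dt,\qquad E^\star(x_0,y)=\inf\{\mathcal E(u):u\text{ reaches }y\text{ from }x_0\}.
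$$

Then (P-C) minimizes $E^\star(x_0,y)/(2\lambda)-r(y)$ subject to $h(y)\le0$. Thus $E^\star(x_0,\cdot)$ is the regularizer that the formulation places on its output.

**Signal-to-noise coordinates.** Set $\rho=t/(1-t)$, $z_\rho=x_t/(1-t)$ and $v_\rho=(1-t)u_t$. The posterior of $X$ given $\rho X+G=z$ is

$$
P_{\rho,z}(dx)=\exp\Big(\rho\langle z,x\rangle-\tfrac{\rho^2}2\|x\|^2-\Lambda_\rho(z)\Big)\mu(dx),
$$

where $\Lambda_\rho(z)$ is the normalizing term. Let $m_\rho(z)$ be its mean. Since $b_t(x)=(m_\rho(z)-x)/(1-t)$ and $d\rho=dt/(1-t)^2$, the controlled system becomes

$$
z_\rho'=m_\rho(z_\rho)+v_\rho,\qquad z_0=x_0,\qquad \mathcal E(u)=\int_0^\infty\|v_\rho\|^2d\rho. \tag{1}
$$

The control reaches $y$ exactly when $z_\rho/\rho\to y$.

## 3 Control by Reweighting

The drift in (1) is a posterior mean, so a natural way to steer is to replace the posterior by another measure. A *plan* from $x_0$ to $y$ has two parts: a locally absolutely continuous path $\zeta$ with $\zeta_0=x_0$ and $\zeta_\rho/\rho\to y$, and a measurable family $\pi_\rho$ of probability measures on $S$. Its additive and entropic costs are

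$$
\mathcal A=\int_0^\infty\|\zeta'_\rho-\bar\pi_\rho\|^2d\rho,\qquad
\mathcal K=\int_0^\infty \mathrm{KL}(\pi_\rho\,\|\,P_{\rho,\zeta_\rho})\frac{d\rho}{\rho^2}.
$$

**Theorem 1 (Energy–entropy formula).** *For every compactly supported $\mu$ and all $x_0,y\in\mathbb R^d$,*

$$
\sqrt{E^\star(x_0,y)}=\inf_{\text{plans from }x_0\text{ to }y}\big(\sqrt{\mathcal A}+\sqrt{2\mathcal K}\big).
$$

The content is the inequality $\le$, proved in Appendix B.1. For log-concave $\mu$, Talagrand's inequality gives $\|\bar\pi-m_\rho(z)\|^2\le2\,\mathrm{KL}(\pi\|P_{\rho,z})/\rho^2$ at each instant, so the controller can simply follow $\zeta$. That bound fails by an unbounded factor even for two data points. For $\mu$ uniform on $\{\pm1\}$, $z=0$ and $\pi=\delta_1$, its two sides are $1$ and $2\log2/\rho^2$. Theorem 1 recovers the integrated bound for all data, by following a nearby path with the same endpoints.

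A first consequence is that the control problem is stable under changes of the model, with no Grönwall factor.

**Corollary 1 (Reweighting the data).** *If $\nu=f\mu$ is a probability measure with $\sup f\le e^K\inf f$, then $|\sqrt{E^\star_\mu}-\sqrt{E^\star_\nu}|\le2\sqrt D\,(2K)^{1/4}$ wherever either energy is finite.*

## 4 Theoretical Analysis

We first determine where $E^\star$ is finite. We then show that it can be uniformly small, and finally give a cost that does control the output.

### 4.1 Characterizing Feasibility

Let $\mathrm{Near}(y)$ be the set of points of $S$ closest to $y$. The critical set of the distance to $S$ is

$$
\mathrm{Crit}(S)=\{y: y\in\operatorname{conv}\mathrm{Near}(y)\}.
$$

**Assumption 1 (Lower mass bound).** There are $c_1,k_1>0$ such that $\mu(B(x,\delta))\ge c_1\delta^{k_1}$ for all $x\in S$ and $0<\delta\le1$.

This covers finite datasets and densities bounded below on compact smooth manifolds.

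**Theorem 2 (Reachable set).** *If $E^\star(x_0,y)<\infty$, then $y\in\mathrm{Crit}(S)$. Under Assumption 1, the converse holds for every $x_0$. In that case (P-C) is feasible if and only if $h(y)\le0$ for some $y\in\mathrm{Crit}(S)$.*

The critical set contains $S$ and is often larger. It contains the center of a sphere of data. If $S$ splits into two disjoint compact parts, it also contains the midpoint of a closest pair across the split. When there are many clusters, leaving the data is cheap as well as possible.

**Lemma 1 (Leaving clustered data).** *Suppose $S$ is a union of compact clusters at mutual distance at least $2\delta>0$, each of mass at most $e^{-k}$, where $k\ge2$. For each $x_0$ there is a control with $\liminf_{t\uparrow1}\operatorname{dist}(x_t,S)\ge\delta$, and the energy of these controls averaged over $x_0=G$ is at most $CD/\sqrt k$.*

Both proofs are in Appendix B.2.

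### 4.2 Vanishing Energy in High Dimension

Lemma 1 does not let the controller choose the output. For the following data, it can.

**Assumption 2 (Token data).** The unit vectors $e_1,\dots,e_n$ satisfy $|\langle e_a,e_b\rangle|\le\varepsilon\le1/8$ for $a\ne b$. The support $S$ consists of all sequences $(e_{a_1},\dots,e_{a_\ell})$.

The case $\varepsilon=0$ describes one-hot sequences, whose tokens may be dependent. The case $\ell=1$ describes a model that has memorized $n$ nearly orthogonal training points. Let

$$
\mathcal M=\{(x+x')/2:x,x'\in S\}\supset S.
$$

Data points have norm $\sqrt\ell$. If $x$ and $x'$ differ in every token, their midpoint lies at distance more than $0.6\sqrt\ell$ from $S$.

**Theorem 3 (Vanishing energy).** *Let Assumption 2 hold.*

*(a) For each $\alpha\in(0,1]$ there are $\theta,C_\alpha,n_0>0$ such that the following holds for $n\ge n_0$. Suppose that, given all the other tokens, each token takes each value with probability at most $n^{-\alpha}$. Suppose also that every sequence has probability at least $e^{-B\ell}$, where $B\le n^\theta$. Then*

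$$
\mathbb E\max_{y\in\mathcal M}E^\star(G,y)\le C_\alpha\,\ell\left(\frac{\log^2B}{\sqrt{\log n}}+\sqrt{\varepsilon B}\right).
$$

*(b) Suppose only that $\varepsilon=0$ and that every sequence has probability at least $(\beta/n)^\ell$, where $1/n\le\beta\le1$. Then, for $n\ge C$,*

$$
\mathbb E\max_{y\in\mathcal M}E^\star(G,y)\le C\ell\left(\sqrt{\log(1/\beta)}+\frac{(\log\log n)^2}{\sqrt{\log n}}\right).
$$

The proof is in Appendix B.3. In (a), the energy per token tends to zero when $B=O(\log n)$ and $\varepsilon\log n\to0$. This includes, with high probability, the empirical law of $n$ uniformly random unit vectors in dimension $d\gg\log^3n$. Part (b) applies to *any* law on one-hot sequences, once each token is independently resampled uniformly with probability $\beta$.

The maximum is inside the expectation. So in the vanishing regime, with probability tending to one and simultaneously for all $r$ and $h$, the value of (P-C) is at most

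$$
-\max\{r(y):y\in\mathcal M,\ h(y)\le0\}+o(\ell)/\lambda .
$$

For $\ell=1$, the output can be given any law on $\mathcal M$ at expected energy $o(1)$. Hence no dimension-free function of the expected energy that tends to zero with it can bound the Wasserstein, total variation or KL distance to $\mu$, even for data in the unit ball.

Exact conditioning is much more expensive. Conditioned on the output $y$, the model follows the line $(1-t)G+ty$. Let $E^{\rm cond}(G,y)$ be the energy of the corresponding control.

**Lemma 2 (Cost of conditioning).** *Under Assumption 2, let $p(y)$ be the probability that $X$ agrees with $y\in S$ in at least $\ell/2$ positions. If $p(y)\le e^{-5}$, then*

$$
\mathbb E\,E^{\rm cond}(G,y)\ge\tfrac1{100}\sqrt{\ell\log(1/p(y))}.
$$

In Theorem 3(a), the chain rule and a union bound give $p(y)\le2^\ell n^{-\alpha\ell/2}$. Conditioning therefore costs at least $c\sqrt{\alpha\log n}$ per token. For $\ell=1$ and $\varepsilon=0$, a point of probability $e^{-B}$ costs at least $c\sqrt B$ by conditioning, and $o(\log^2B)$ by optimal control.

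The next result shows that the factor $1/\sqrt{\log n}$ in Theorem 3 is sharp. It also shows that the saving needs nearly the whole horizon.

**Theorem 4 (Sharp rate).** *Let $\mu$ be uniform on the standard basis of $\mathbb R^n$. With probability tending to one as $n\to\infty$, both statements below hold.*

*(a) $\ c/\sqrt{\log n}\le E^\star(G,e_1)\le C/\sqrt{\log n}$.*

*(b) For every $t_0\in(0,1)$, each control that vanishes after time $t_0$ and reaches $e_1$ has energy at least $\frac{1-t_0}{2t_0}\log n$.*

Lemma 2 and Theorem 4 are proved in Appendices B.4 and B.5. By (a), forcing an outcome of probability $1/n$ becomes *cheaper* as $n$ grows. The controls in (b) are those available to the first terminal-rollout window of ConicFlow in continuous time, with $t_0=H/N$. For any fixed $H/N<1$, that window needs at least of order $(\log n)^{3/2}$ times the optimal energy.

**Remark 1 (Is the singular drift responsible?).** It is not. The law $\mu*\mathcal N(0,\sigma^2I)$ has a drift that is globally Lipschitz up to $t=1$. With $\kappa=\sqrt{1+\rho^2\sigma^2}$, its posterior mean is $(m_{\rho/\kappa}(z/\kappa)+\sigma^2\rho z)/\kappa^2$. If $(z,v)$ solves (1), differentiation shows that $\kappa z_{\rho/\kappa}$ solves the smoothed system with control $v_{\rho/\kappa}/\kappa^2$. Since $(\rho/\kappa)'=\kappa^{-3}$, this control has no more energy than $v$. Its endpoint is $\sigma z_{1/\sigma}$, which tends to $y$ as $\sigma\to0$.

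### 4.3 Certifying the Output

A stalled sampler keeps a large posterior variance for a long time. This suggests charging for

$$
\mathcal V(u)=\int_0^\infty\operatorname{tr}\operatorname{Cov}(P_{\rho,z_\rho})\,d\rho=\int_0^1\big(d+(1-t)\operatorname{div}b_t(x_t)\big)\frac{dt}t .
$$

The second form follows from $\nabla m_\rho=\rho\operatorname{Cov}(P_{\rho,z})$ and uses only the pretrained drift. For the uncontrolled sampler, $\mathbb E\mathcal V$ is the minimal flow matching loss. We measure how rare a point is by the Fernique–Talagrand integral

$$
I_\mu(y)=\int_0^D\sqrt{\log\frac1{\mu(B(y,\delta))}}\,d\delta,
$$

which is infinite off $S$.

**Theorem 5 (Certificate).** *For every compactly supported $\mu$, every $x_0$ and every control $u$ that reaches $y$,*

$$
I_\mu(y)\le6\big(\mathcal E(u)+\mathcal V(u)+\langle x_0,y-\bar\mu\rangle\big)+2D.
$$

*Under Assumption 1, the set of points reachable with $\mathcal E+\mathcal V<\infty$ is exactly $S$.*

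The proof is in Appendix B.6. For token data with $\ell=1$ and typical noise, the theorem gives $\mathcal E+\mathcal V\ge\frac16\sqrt{\log(1/\mu(\{y\}))}-O(\sqrt{\log n})$. The modified cost thus excludes all blends, and charges very rare points the order of cost in Lemma 2.

## 5 Conclusion

Finite control energy confines a flow matching sample to the critical points of the distance to the data. On high-dimensional token data, the energy needed to reach any data point or midpoint can tend to zero. A divergence term restores a dimension-free guarantee on the individual output, although we do not claim that it preserves the output distribution. Our results concern the exact drift and the global optimum in continuous time. They do not say whether a local solver with few steps and a learned drift will find stalling controls.

## Appendix A. Related Work

**Optimal-control guidance.** Versions of (P-C) appear in Wang et al. (2025), Li et al. (2025), Gao et al. (2026), Webber et al. (2026), Huang et al. (2026) and Khalafi et al. (2026). The last of these assumes feasibility and bounds the horizon error for affine dynamics. Gao et al. and Huang et al. solve Gaussian examples exactly.

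Two earlier results connect energy to fidelity. Wang et al. bound a KL divergence by the running cost for controls applied to the affine *conditional* field. Their bound for marginals needs an additional terminal displacement term. Gao et al. compare energy with Wasserstein distance through the spectrum of the flow Jacobian. Theorem 3 and Remark 1 show that a bound on distance by energy alone cannot have dimension-free constants.

**Geometry of late trajectories.** The distance to the data is known to govern the uncontrolled flow at late times (Wan et al., 2025; Cai et al., 2026; Biccari et al., 2026). Exceptional trajectories trapped between two data points are also known (Liu and Zuazua, 2025). The necessity part of Theorem 2 belongs to this picture. Its main content is that every critical point, in the sense of Grove and Shiohama (1977), is reached exactly from every initial state. Aithal et al. (2024) study blends caused by score approximation. Lemma 1 adapts the isoperimetric argument of Fawzi et al. (2018).

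**Sources of the proof ideas.** The log-concave case of Theorem 1 follows from Talagrand's transport inequality (Otto and Villani, 2000). Inequality (2) below is a Fenchel-gap estimate in the spirit of Brezis and Ekeland (1976). Our backward feedback turns it into an energy bound with both endpoints fixed. Using hypercontractivity to produce many nearly orthogonal near-maximizers follows Chatterjee (2014). Biroli et al. (2024) relate memorizing diffusion models to the random energy model. Exploiting instability for cheap control goes back at least to Ott et al. (1990). Identity (3) is a pathwise relative of the cost identity for rectified flow (Liu et al., 2023). The integral $I_\mu$ comes from the theory of majorizing measures (Talagrand, 1987), which Zadik (2026) connects to integrated estimation error.

## Appendix B. Proofs

We use four standard facts. The first is due to Nelson (1973). For the others, see Boucheron et al. (2013).

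**(F1) Hypercontractivity.** Let $G^s=e^{-s}G+\sqrt{1-e^{-2s}}\,G'$, with $G'$ an independent copy of $G$. Then $\|\mathbb E[f(G^s)\mid G]\|_2\le\|f(G)\|_{1+e^{-2s}}$. For $0\le f\le1$, the square of the left side is therefore at most $(\mathbb Ef(G))^{1+\tanh s}$.

**(F2) Sudakov minoration with concentration.** There is a universal $c_0>0$ with the following property. If $g_1,\dots,g_K$ are jointly Gaussian, each standard, and $\mathbb E(g_a-g_b)^2\ge1$ for $a\ne b$, then $\mathbb P(\max_a g_a\le c_0\sqrt{\log K})\le K^{-c_0^2/2}$.

**(F3) Gaussian isoperimetry.** Let $\bar\Phi$ be the standard normal tail. If $\mathbb P(G\in O)=\bar\Phi(a)$, then $\mathbb P(\operatorname{dist}(G,O^c)>s)\le\bar\Phi(a+s)\le e^{-as}\bar\Phi(a)$ for $s\geq 0$.

**(F4) Data processing.** For every event $A$, $\ P(A)\log(1/Q(A))\le\mathrm{KL}(P\|Q)+\log2$.

### B.1 Proofs of Theorem 1 and Corollary 1

A controlled trajectory is itself a plan, with $\pi_\rho=P_{\rho,z_\rho}$, $\mathcal A=\mathcal E$ and $\mathcal K=0$. This proves $\ge$. For the converse, fix a plan with $\mathcal A,\mathcal K<\infty$.

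**Step 1: A three-point inequality.** The log-density of $P_{\rho,z}$ with respect to $P_{\rho,\zeta}$ is $\rho\langle z-\zeta,x\rangle$ plus a constant. Integrate it against $P_{\rho,z}$ and against $\pi$, and subtract. Whenever $\mathrm{KL}(\pi\|P_{\rho,\zeta})<\infty$, this gives

$$
\begin{aligned}
\rho\langle z-\zeta,m_\rho(z)-\bar\pi\rangle&=\mathrm{KL}(P_{\rho,z}\|P_{\rho,\zeta})+\mathrm{KL}(\pi\|P_{\rho,z})-\mathrm{KL}(\pi\|P_{\rho,\zeta})\\
&\ge-\mathrm{KL}(\pi\|P_{\rho,\zeta}).
\end{aligned}\tag{2}
$$

**Step 2: A backward pass.** For $T>0$, solve

$$
\rho\,\eta'_\rho=m_\rho(\zeta_\rho+\rho\eta_\rho)-\bar\pi_\rho,\qquad\eta_T=0,
$$

backward on $(0,T]$. The right side is bounded by $D$ and Lipschitz in $\eta$, so a solution exists. By (2) with $z=\zeta_\rho+\rho\eta_\rho$,

$$
(\rho\|\eta\|^2)'=\|\eta\|^2+2\langle\eta,m_\rho(\zeta+\rho\eta)-\bar\pi\rangle\ge\|\eta\|^2-\frac{2\,\mathrm{KL}(\pi_\rho\|P_{\rho,\zeta_\rho})}{\rho^2}.
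$$

Integrating from $\rho$ to $T$ gives

$$
\rho\|\eta_\rho\|^2+\int_\rho^T\|\eta\|^2\le2\mathcal K.
$$

**Step 3: The limit.** These solutions are uniformly bounded and uniformly Lipschitz on compact subsets of $(0,\infty)$. Along a sequence $T\to\infty$, they converge locally uniformly to a solution $\eta$ on $(0,\infty)$. The limit satisfies $\rho\|\eta_\rho\|^2\le2\mathcal K$ and $\int_0^\infty\|\eta\|^2\le2\mathcal K$.

Put $z=\zeta+\rho\eta$. Since $\|z_\rho-\zeta_\rho\|^2\le2\rho\mathcal K$, we have $z_0=x_0$ and $z_\rho/\rho\to y$. Moreover,

$$
z'=m_\rho(z)+(\zeta'-\bar\pi)+\eta.
$$

The control $v=(\zeta'-\bar\pi)+\eta$ has $L^2$ norm at most $\sqrt{\mathcal A}+\sqrt{2\mathcal K}$. ∎

**Proof of Corollary 1.** We may assume $K>0$. Let $\zeta$ be a trajectory for $\nu$ with energy $\mathcal E$, and let $\rho_0=\sqrt{2K}/D$. Take $\pi_\rho$ to be the $\mu$-posterior at $\zeta_\rho$ for $\rho<\rho_0$, and the $\nu$-posterior afterwards. The second has density at most $e^K$ with respect to the first. As a plan for $\mu$, this has $\sqrt{\mathcal A}\le\sqrt{\mathcal E}+D\sqrt{\rho_0}$ and $\mathcal K\le K/\rho_0$. Apply Theorem 1, and then exchange $\mu$ and $\nu$. ∎

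### B.2 Proofs of Theorem 2 and Lemma 1

**Step 1: Reachable points are critical.** Suppose a control reaches $y\notin\mathrm{Crit}(S)$. By separation, there are a unit vector $e$ and $\gamma>0$ such that $\langle x-y,e\rangle\ge2\gamma$ on $\mathrm{Near}(y)$.

The posterior has density proportional to $\exp(-\rho^2\|x-z_\rho/\rho\|^2/2)$ with respect to $\mu$, and $z_\rho/\rho\to y$. By compactness of $S$, it concentrates on every neighborhood of $\mathrm{Near}(y)$. Thus $\langle m_\rho(z_\rho)-y,e\rangle\ge\gamma$ for large $\rho$. Since $\|\int_0^\rho v\|\le\sqrt{\rho\mathcal E}$, integrating (1) gives $\liminf\langle z_\rho/\rho-y,e\rangle\ge\gamma$. This is a contradiction.

**Step 2: Critical points are reachable.** Write $y=\sum_i\omega_ix_i$ as a finite convex combination of nearest points, which lie at distance $R$ from $y$. Take $\zeta_\rho=(1-\rho)_+x_0+\rho y$. For $\rho\le1$ let $\pi_\rho=P_{\rho,\zeta_\rho}$, and for $\rho>1$ let

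$$
\pi_\rho=\sum_i\omega_i\,\mu\big(\cdot\mid B(x_i,\rho^{-2})\big).
$$

For $\rho>1$ we have $\|\zeta'-\bar\pi\|\le\rho^{-2}$, so $\mathcal A<\infty$. On each of these balls,

$$
\frac{dP_{\rho,\rho y}}{d\mu}(x)\ge e^{-\rho^2(\|x-y\|^2-R^2)/2}\ge e^{-R-1/2}.
$$

Convexity of KL and Assumption 1 give $\mathrm{KL}(\pi_\rho\|P_{\rho,\rho y})\le R+\frac12+\log(\rho^{2k_1}/c_1)$. Hence $\mathcal K<\infty$, and Theorem 1 applies. ∎

**An identity along trajectories.** Along a solution of (1), write $F=\Lambda_\rho(z_\rho)/\rho$, $J=\mathrm{KL}(P_{\rho,z_\rho}\|\mu)$ and $V=\operatorname{tr}\operatorname{Cov}(P_{\rho,z_\rho})$. By definition,

$$
J=\rho\langle z,m\rangle-\tfrac{\rho^2}{2}(\|m\|^2+V)-\rho F.
$$

Differentiating $F$ gives $F'=J/\rho^2-(\|m\|^2+V)/2+\langle m,z'\rangle$. Since $z'=m+v$, this is

$$
F'=\frac J{\rho^2}+\frac12\big(\|z'\|^2-\|v\|^2-V\big). \tag{3}
$$

**Proof of Lemma 1.** Along an uncontrolled trajectory, define

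$$
U=\frac{\|z\|^2}{2\rho^2}-\frac F\rho=-\frac1{\rho^2}\log\int e^{-\|z-\rho x\|^2/2}\mu(dx).
$$

The difference $U-\frac12\operatorname{dist}(z/\rho,S)^2$ is nonnegative. It tends to zero, because $z/\rho$ stays bounded and $\inf_{x\in S}\mu(B(x,s))>0$ for each $s>0$. By (3),

$$
U'=-\|m-z/\rho\|^2/\rho-2J/\rho^3\le0.
$$

For each cluster $S_j$, let $O_j$ be the set of initial states for which $U<\delta^2/2$ and $\operatorname{dist}(z_\rho/\rho,S_j)<\delta$ hold together at some time. Since $U$ is nonincreasing, both conditions then persist. So the sets $O_j$ are open and disjoint. When $x_0=G$, the point $z_\rho/\rho$ has the law of $X+G/\rho$, and Fatou's lemma gives $\mathbb P(G\in O_j)\le\mu(S_j)\le e^{-k}$.

Let $\Sigma$ be the complement of $\bigcup_jO_j$. It contains each boundary $\partial O_j$, and trajectories started in $\Sigma$ satisfy $\liminf\operatorname{dist}(x_t,S)\ge\delta$. Summing (F3) over $j$ gives $\mathbb P(\operatorname{dist}(G,\Sigma)>s)\le e^{-as}$, where $a=\bar\Phi^{-1}(e^{-k})\ge c\sqrt k$.

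If $x_0\in\Sigma$, use no control. Otherwise let $x^\circ\in\Sigma$ be nearest to $x_0$, at distance $s$, and let $z^\circ$ be its uncontrolled trajectory. The path $z^\circ_\rho+(1-D\rho/s)_+(x_0-x^\circ)$ needs $\|v\|\le2D$ up to time $s/D$, and no control afterwards. Its energy is at most $4Ds$, whose mean is at most $4D/a$. ∎

Applied to controlled trajectories, the same shift shows that $E^\star(\cdot,y)$ is continuous where it is finite. The expectations in Theorem 3 are therefore well defined.

### B.3 Proof of Theorem 3

**Proof strategy.** We hold the planned path at $G$ until a late time $T$, and then move it slowly toward the target. Holding it still is cheap if some measure close to the posterior has a small mean. We obtain such a measure by averaging the posterior over a slight resampling of the noise.

Write $G=(G_1,\dots,G_\ell)$ and $L=\sqrt{2\log n}$. Set

$$
g_{ia}=\langle G_i,e_a\rangle,\qquad M_i=\max_ag_{ia},\qquad W_i=\max_a|g_{ia}|.
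$$

The standard Gaussian maximal inequalities give $\mathbb EM_i\le L$ and $\mathbb EW_i^2\le C\log n$. Note that $B\ge\log n$.

All data points have the same norm, so $P_{\rho,z}$ has density $e^{\rho\langle z,x\rangle-Z_\rho(z)}$, where $Z_\rho(z)=\log\int e^{\rho\langle z,x\rangle}d\mu$. With $M(z)=\max_{x\in S}\langle z,x\rangle$,

$$
\rho M(z)-B\ell\le Z_\rho(z)\le\rho M(z). \tag{4}
$$

**Step 1: Stalling suffices.** This step uses only Assumption 2 and the lower bound $e^{-B\ell}$. We show that for every $T>0$ and every measurable family $(\pi_\rho)_{\rho\le2T}$,

$$
\max_{y\in\mathcal M}E^\star(G,y)\le C\left[\int_0^{2T}\Big(\|\bar\pi_\rho\|^2+\frac{\mathrm{KL}(\pi_\rho\|P_{\rho,G})}{\rho^2}\Big)d\rho+\frac{B\ell+\sum_iW_i^2}T+\varepsilon\sum_iW_i\right]. \tag{5}
$$

Fix $y=(x+x')/2$, and let $e_a,e_b$ be the $i$th tokens of $x,x'$, possibly equal. Choose $\Delta_i$ in their span so that

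$$
\langle G_i+\Delta_i,e_a\rangle=\langle G_i+\Delta_i,e_b\rangle=M_i+8\varepsilon W_i.
$$

Each required increment is at most $3W_i$. The coefficients of $\Delta_i$ therefore have absolute sum at most $6W_i/(1-\varepsilon)\le7W_i$. So $\|\Delta_i\|\le7W_i$, and every other token has inner product at most $M_i+7\varepsilon W_i$ with $G_i+\Delta_i$.

It follows that $x$ and $x'$ both maximize $\langle G+\Delta,\cdot\rangle$ on $S$. They also maximize $\langle y,\cdot\rangle$, because $(1-\varepsilon)/2\ge\varepsilon$. Use the path

$$
\zeta_\rho=\begin{cases}G,&\rho\le T,\\ G+(\rho/T-1)\Delta,&T\le\rho\le2T,\\ G+\Delta+(\rho-2T)y,&\rho\ge2T,\end{cases}
$$

and extend the family by $\pi_\rho=(\delta_x+\delta_{x'})/2$ for $\rho>2T$. Then

$$
\mathcal A\le2\int_0^{2T}\|\bar\pi_\rho\|^2d\rho+\frac{2\|\Delta\|^2}{T}.
$$

For $T\le\rho\le2T$, convexity gives $M(\zeta_\rho)\le M(G)+8\varepsilon\sum_iW_i$. By (4),

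$$
\begin{aligned}
\mathrm{KL}(\pi_\rho\|P_{\rho,\zeta_\rho})-\mathrm{KL}(\pi_\rho\|P_{\rho,G})&=Z_\rho(\zeta_\rho)-Z_\rho(G)-\rho\langle\zeta_\rho-G,\bar\pi_\rho\rangle\\
&\le B\ell+8\rho\varepsilon\sum_iW_i+\rho\|\Delta\|\|\bar\pi_\rho\|.
\end{aligned}
$$

For $\rho>2T$, both $x$ and $x'$ maximize $\langle\zeta_\rho,\cdot\rangle$. Their posterior masses are then at least their prior masses, so $\mathrm{KL}(\pi_\rho\|P_{\rho,\zeta_\rho})\le B\ell$.

Integrate these bounds against $d\rho/\rho^2$, using $2\|\Delta\|\|\bar\pi\|/\rho\le\|\Delta\|^2/T^2+\|\bar\pi\|^2$ on $[T,2T]$. Theorem 1 gives $E^\star\le2\mathcal A+4\mathcal K$, and (5) follows.

**Step 2: No fixed token is likely to dominate.** Let $p_{ia}$ be the probability under $P_{\rho,G}$ that token $i$ equals $e_a$. Under the hypotheses of (a), we claim that

$$
\mathbb E\,p_{ia}\le n^{-4\theta}\quad\text{for all }\rho,i,a, \tag{6}
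$$

for some $\theta=\theta(\alpha)>0$ and all $n\ge n_0(\alpha)$.

Condition on $(G_j)_{j\ne i}$. Let $q$ be the law of token $i$ under $\mu$ tilted by those blocks only. It is a mixture of the conditional laws of that token, so $\max_bq_b\le n^{-\alpha}$. Also

$$
p_{ia}=\frac{q_ae^{\rho g_{ia}}}{\sum_bq_be^{\rho g_{ib}}}.
$$

Put $K=\lceil n^{\alpha/4}\rceil$, $\gamma=c_0\sqrt{\log K}$ and $Q=q\{b:g_{ib}>\gamma\}$. Draw $K$ indices independently from $q$. They are distinct except with probability at most $K^2n^{-\alpha}$. Computing in two ways the probability that all of them have $g_{ib}\le\gamma$, and using (F2), we get

$$
\mathbb E(1-Q)^K\le K^2n^{-\alpha}+e^{-\gamma^2/2}.
$$

When $Q\le1/(2K)$ we have $(1-Q)^K\ge1/2$, so this event has probability at most twice the right side. When $g_{ia}\le\gamma$ and $Q>1/(2K)$, we have $p_{ia}\le2Kn^{-\alpha}$. Therefore

$$
\mathbb Ep_{ia}\le2Kn^{-\alpha}+2K^2n^{-\alpha}+3e^{-\gamma^2/2},
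$$

which proves (6).

**Step 3: A cheap way to stall.** For $0<s\le1$, let $\pi_\rho=\mathbb E[P_{\rho,G^s}\mid G]$. Every probability vector $w$ satisfies $\|\sum_aw_ae_a\|^2\le\varepsilon+\sum_aw_a^2$. By (F1), (6) and $\sum_a\mathbb Ep_{ia}=1$,

$$
\mathbb E\|\bar\pi_\rho\|^2\le\ell\big(\varepsilon+n^{-4\theta\tanh s}\big)\le\ell\big(\varepsilon+n^{-2\theta s}\big).
$$

The variables $G$ and $G^s$ have the same law, and $\mathbb E[G\mid G^s]=e^{-s}G^s$. By convexity of KL,

$$
\begin{aligned}
\mathbb E\,\mathrm{KL}(\pi_\rho\|P_{\rho,G})&\le\mathbb E\,\mathrm{KL}(P_{\rho,G^s}\|P_{\rho,G})\\
&=\rho\,\mathbb E\langle G^s-G,m_\rho(G^s)\rangle=\rho(1-e^{-s})\,\mathbb E\langle G,m_\rho(G)\rangle.
\end{aligned}
$$

The last expectation is at most $\sum_i\mathbb EM_i\le\ell L$. By Gaussian integration by parts, it also equals $\rho\,\mathbb E\operatorname{tr}\operatorname{Cov}(P_{\rho,G})\le\rho\ell$. So the expected KL is at most $s\ell\rho\min(\rho,L)$.

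**Step 4: Choice of parameters.** Taking expectations in (5) gives

$$
\frac1\ell\,\mathbb E\max_{y\in\mathcal M}E^\star(G,y)\le C\Big[T(\varepsilon+n^{-2\theta s})+sL\big(1+\log_+(2T/L)\big)+\frac BT+\varepsilon L\Big].
$$

Choose $s=\log B/(\theta\log n)\le1$, so that $n^{-2\theta s}=B^{-2}$. Choose $T=\sqrt{B/(\varepsilon+B^{-2})}\le B^{3/2}$. The first and third terms sum to $2\sqrt{\varepsilon B+1/B}$. The second is at most $C_\alpha\log^2B/\sqrt{\log n}$, and the fourth is at most $\sqrt{2\varepsilon B}$. Since $B\ge\log n$, this proves (a).

**Step 5: Part (b).** Let $\nu$ be uniform on $S$, and let $\kappa=\log(1/\beta)$. If $\kappa=0$, then $\mu=\nu$ and (a) applies. Otherwise take $B=2\log n$, and let $T$ and $\pi_\rho$ be as constructed above for $\nu$. Since $\mu\ge e^{-\kappa\ell}\nu$,

$$
\mathrm{KL}(\pi_\rho\|P^\mu_{\rho,G})\le\mathrm{KL}(\pi_\rho\|P^\nu_{\rho,G})+\kappa\ell+Z^\mu_\rho(G)-Z^\nu_\rho(G).
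$$

The map $\mu\mapsto\mathbb EZ^\mu_\rho(G)$ is concave. Because $\varepsilon=0$, it is invariant under permuting the dictionary separately at each position. Averaging over these permutations gives $\mathbb EZ_\rho^\mu(G)\le\mathbb EZ_\rho^\nu(G)$.

Now apply (5) to $\mu$, using $P^\mu_{\rho,G}$ for $\rho<\sqrt\kappa$ and $\pi_\rho$ afterwards. The first interval adds at most $\ell\sqrt\kappa$ to the expected integral. The second adds at most $\kappa\ell\int_{\sqrt\kappa}^\infty\rho^{-2}d\rho=\ell\sqrt\kappa$. ∎

### B.4 Proof of Lemma 2

The conditional trajectory is $z_\rho=G+\rho y$, with control $y-m_\rho(z_\rho)$. Let $A_\rho=\{z:\|m_\rho(z)-y\|\le\sqrt\ell/4\}$. On this set, $\langle m_\rho(z),y\rangle\ge3\ell/4$.

A sequence that agrees with $y$ in fewer than $\ell/2$ positions has inner product at most $9\ell/16$ with $y$. So on $A_\rho$, the remaining sequences have posterior mass at least $1/3$. By Markov's inequality, $\mathbb P(G+\rho X\in A_\rho)\le3p(y)$.

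By convexity, the KL divergence of the law of $G+\rho y$ from that of $G+\rho X$ is at most $2\rho^2\ell$. If $\rho^2\le\log(1/p(y))/(8\ell)$, then (F4) gives

$$
\mathbb P(G+\rho y\in A_\rho)\le\frac{2\rho^2\ell+\log2}{\log(1/(3p(y)))}\le\frac12.
$$

For these $\rho$ the expected squared control is at least $\ell/32$. Integrating over $\rho$ proves the lemma. ∎

### B.5 Proof of Theorem 4

**Proof strategy.** For the upper bound, we tie the leading coordinates so that they grow slowly, and then overtake them. For the lower bound, a Lyapunov function shows that with less energy the leaders escape at a linear rate.

Here $z'=p+v$, where $p_i=e^{\rho z_i}/\sum_je^{\rho z_j}$. Subscripts now denote coordinates, and $n$ is large. Let $L=\sqrt{2\log n}$, and define $\tau$ by $n\bar\Phi(\tau)=L^2$. Then $\tau\le L$ and $\tau/L\to1$. With probability tending to one,

$$
\#\{i:G_i>\tau+2/L\}\ge\frac{L^2}8,\qquad\sum_i(G_i-\tau)_+^2\le3,\qquad\sum_i\min\{1,e^{2L(G_i-\tau)}\}\le3L^2. \tag{7}
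$$

This follows from Chebyshev's inequality. By the Gaussian tail asymptotics, the three means are asymptotic to $e^{-2}L^2$, $2$ and $2L^2$. The three variances are $O(L^2)$, $O(L^{-2})$ and $O(L^2)$.

Also with probability tending to one, $\max_i|G_i|\le L$, $|G_1|\le L/8$, and at least $n/3$ coordinates are nonnegative. We work on the intersection of these events.

**Step 1: The upper bound.** On $[0,L/4]$, follow $z_i=G_i-(4\rho/L)(G_i-\tau)_+$. On this interval, $\|p\|^2\le\max_ip_i\le3e^{L^2/4}/n=3n^{-1/2}$. By (7), the energy used is at most $25/L$. At the end, $K\ge L^2/8$ coordinates are tied for the lead at level $\tau$.

Next apply $v=(2/K)e_1$ for a duration $2LK$, which costs $8L/K\le64/L$. The uncontrolled coordinates keep their order, including ties, so each leader moves at speed at most $1/K$. The first coordinate starts less than $2L$ behind and moves at speed at least $2/K$. It therefore ends strictly ahead. With no further control its lead cannot shrink, so $p\to e_1$ and $z/\rho\to e_1$.

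**Step 2: Part (b).** Let $j$ maximize $G_j$, and put $T=t_0/(1-t_0)$. The gap $z_j-z_1$ starts above $3L/4$. While it is positive, its derivative is at least $-\sqrt2\|v\|$. If $\sqrt{2T\mathcal E}<3L/4$, the gap stays above a positive constant forever. Then $p_1\to0$, and $e_1$ is not reached. So $\mathcal E\ge9L^2/(32T)\ge\log n/(2T)$.

**Step 3: Setup for the lower bound.** Let $A$ be a large universal constant and $\rho_1=AL$. Suppose $\mathcal E\le1/(16AL)$. We will show that $z_1/\rho\to0$.

Write $z=G+Y+w$, where $Y=\int_0^\rho p$ and $w=\int_0^\rho v$. Then

$$
Y_i\ge0,\qquad\sum_iY_i=\rho,\qquad\|w\|^2\le\frac\rho{16\rho_1}.
$$

For $\rho\le\rho_1$, at most $L^2/16$ coordinates have $|w_i|>1/L$. By (7), at least $L^2/16$ coordinates of $z$ exceed $\tau+1/L$. Hence $p_1\le16/L^2$ as long as $z_1\le\tau$. By continuity, $Y_1(\rho_1)\le1/2$ and $z_1(\rho_1)\le L/8+1$.

Define

$$
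f=\frac1\rho\log\Big(L^{-2}\sum_ie^{\rho(z_i-\tau)}\Big),\qquad\xi_i=\frac{(z_i-\tau)_+}\rho,\qquad\Psi=\frac f\rho-\frac{\|\xi\|^2}2.
$$

Then $p_i=L^{-2}e^{\rho(z_i-\tau-f)}$. Define also the normalized entropy

$$
\mathsf H=-\sum_ip_i\log p_i-\log L^2=\rho\Big(f-\sum_ip_i(z_i-\tau)\Big).
$$

Differentiation gives $f'=\langle p,p+v\rangle-\mathsf H/\rho^2$, and the last display gives $f/\rho\le\langle p,\xi\rangle+\mathsf H/\rho^2$. Therefore

$$
\begin{aligned}
\rho\Psi'&=\langle p-\xi,p+v\rangle+\|\xi\|^2-\frac f\rho-\frac{\mathsf H}{\rho^2}\\
&\ge\|p-\xi\|^2+\langle p-\xi,v\rangle-\frac{2\mathsf H}{\rho^2}\ \ge\ -\frac{\|v\|^2}4-\frac{2\mathsf H}{\rho^2}.
\end{aligned}\tag{8}
$$

**Step 4: The Lyapunov function starts positive.** At $\rho=\rho_1$, the $L^2/16$ high coordinates give $\rho_1f\ge A-\log16>0$. For each $i$,

$$
\rho_1\xi_i\le\min\{Y_i,f\}+(G_i-\tau)_++|w_i|+(z_i-\tau-f)_+.
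$$

The four vectors on the right have norms at most $\sqrt{\rho_1f}$, $\sqrt3$, $1/4$ and $1/A$. The last bound uses $x_+^2\le e^x$ and $\sum_ie^{\rho_1(z_i-\tau-f)}=L^2$. Thus, for large $A$,

$$
\rho_1^2\Psi(\rho_1)\ge\rho_1f-\tfrac12\big(\sqrt{\rho_1f}+3\big)^2\ge A/8.
$$

**Step 5: It stays positive.** Suppose that $\rho\ge\rho_1$ and $\Psi(\rho)\ge0$, so that $f\ge0$. Let

$$
I=\{i:z_i>\min(\tau,G_i+1/L)\}.
$$

Each $i\in I$ satisfies $G_i>\tau-1/L$, or $Y_i>1/(2L)$, or $w_i>1/(2L)$. By (7),

$$
|I|\le3e^2L^2+2L\rho+4L^2\|w\|^2\le CL\rho.
$$

For $i\notin I$, since $\rho\ge4L$,

$$
\sqrt{p_i}\le L^{-1}e^{2L(z_i-\tau)}\le e^2L^{-1}\min\{1,e^{2L(G_i-\tau)}\}.
$$

Hence $\sum_i\sqrt{p_i}\le\sqrt{|I|}+3e^2L$. By Jensen's inequality, the entropy of $p$ is at most $2\log\sum_i\sqrt{p_i}$. So $\mathsf H\le\log(C\rho/L)$, where $C$ does not depend on $A$.

Now integrate (8). As long as $\Psi$ has remained nonnegative since time $\rho_1$,

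$$
\Psi(\rho)\ge\frac{A}{8\rho_1^2}-\frac{\mathcal E}{4\rho_1}-\int_{\rho_1}^\infty\frac{2\log(Cs/L)}{s^3}\,ds\ge\frac{A/8-\log(CA)-1}{\rho_1^2}\ge\frac1{16AL^2},
$$

provided $A$ is large enough. By continuity, this holds for all $\rho\ge\rho_1$. In particular, $f\ge\rho/(16AL^2)$.

**Step 6: The first coordinate never catches up.** For $\rho\ge\rho_1$, we have

$$
|w_1|\le\sqrt{\frac\rho{16AL}}\le\frac\rho{16AL^2}+\frac L4\le f+\frac L4.
$$

The inequality $z_1\le\tau+f-1$ holds at $\rho_1$. As long as it persists, $p_1\le e^{-\rho}$, and so $Y_1\le1$. But then $z_1\le3L/8+1+f<\tau+f-2$. By continuity, the inequality holds forever. Thus $Y_1\le1$ at all times, and $z_1/\rho\to0$. This proves $E^\star(G,e_1)\ge1/(16AL)$. ∎

### B.6 Proof of Theorem 5

We may assume $\mathcal V<\infty$. We use the notation $F,J,V$ of (3).

**Step 1: An action inequality.** As $\rho\downarrow0$, $F\to\langle x_0,\bar\mu\rangle$. Completing the square in $\Lambda$ gives $F(T)\le\|z_T\|^2/(2T)$. Let $y_T=(z_T-x_0)/T$, which is the average of $z'$ on $[0,T]$. Integrating (3) and subtracting $T\|y_T\|^2/2$ from both sides gives

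$$
\int_0^T\Big(\frac J{\rho^2}+\frac12\|z'-y_T\|^2\Big)d\rho\le\frac{\mathcal E+\mathcal V}2+\langle x_0,y_T-\bar\mu\rangle+\frac{\|x_0\|^2}{2T}.
$$

Since $y_T\to y$, Fatou's lemma yields

$$
\int_0^\infty\Big(\frac J{\rho^2}+\frac12\|z'-y\|^2\Big)d\rho\le\frac{\mathcal E+\mathcal V}2+\langle x_0,y-\bar\mu\rangle. \tag{9}
$$

Let $q=\int\|x-y\|^2dP_{\rho,z_\rho}=V+\|m-y\|^2$, and let $g=2q+J/\rho^2$. Since $\|m-y\|^2\le2\|z'-y\|^2+2\|v\|^2$, inequality (9) gives

$$
\int_0^\infty g\,d\rho\le8\big(\mathcal E+\mathcal V+\langle x_0,y-\bar\mu\rangle\big). \tag{10}
$$

**Step 2: From time to scale.** Let $\varphi(\delta)=\log(1/\mu(B(y,\delta)))$ and $\psi=(\varphi/2-\log2)_+$. If $2q\le\delta^2$, the posterior gives mass at least $1/2$ to $B(y,\delta)$, and (F4) gives $J\ge\psi(\delta)$. Whether or not $2q\le\delta^2$, we therefore have $g\ge\delta^2$ for all $\rho\le\sqrt{\psi(\delta)}/\delta$. By the layer-cake formula,

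$$
\int_0^\infty g\,d\rho=\int_0^\infty2\delta\,\big|\{\rho:g\ge\delta^2\}\big|\,d\delta\ge2\int_0^\infty\sqrt{\psi(\delta)}\,d\delta.
$$

Since $\sqrt\varphi\le\sqrt{2\psi}+\sqrt{2\log2}$, we obtain $I_\mu(y)\le2^{-1/2}\int g+2D$. Together with (10), this proves the stated bound. In particular, finite cost forces $y\in S$.

**Step 3: Every data point has finite cost.** For $y\in S$, follow $z_\rho=(1-\rho)_+x_0+\rho y$. The cost on $[0,1]$ is finite. For $\rho>1$ we have $\|v\|^2+V=q$, and $J\ge0$ gives

$$
q\le-\frac2{\rho^2}\log\int e^{-\rho^2\|x-y\|^2/2}\mu(dx)\le\frac{1+2\varphi(1/\rho)}{\rho^2}.
$$

Under Assumption 1, the right side is integrable on $[1,\infty)$. ∎
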